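\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{observation}[definition]{Observation}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{claim}[definition]{Claim}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\title{Impossibility of Universally Optimal Private Mechanisms\\ via Two-Point Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private mechanism is \emph{universally optimal} if every information consumer can post-process its output into a mechanism that is best for her. Ghosh, Roughgarden, and Sundararajan [STOC 2009] found such a mechanism for a count query. Brenner and Nissim [FOCS 2010] proved that Bayesian consumers have none if the query's \emph{privacy constraint graph} contains a cycle, or if its maximum degree $\Delta$ and the privacy parameter $\alpha$ satisfy $\alpha(\Delta-1)>1$.

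We give a short, self-contained proof of both statements. It uses only consumers who wish to decide between two values of the query. When the two values are at distance two in the graph, optimality forces one identity on every output of the mechanism, and each statement follows from this identity in a few lines. The same proof applies to risk-averse consumers.
\end{abstract}

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS06} requires the answer to a database query to be randomized, so that it depends only weakly on any one record. Which randomization is best depends on the \emph{information consumer}, that is, on what she already knows and on what an error costs her. Running a separate mechanism for each consumer would weaken the privacy guarantee. One would rather publish a single answer from which everyone can recover her own optimum.

For a count query this is possible. The geometric mechanism is \emph{universally optimal} both for Bayesian consumers~\cite{GRS09} and for risk-averse consumers~\cite{GS10}. Brenner and Nissim~\cite{BN10} showed that little else is possible. They associate with a query $f$ a graph $G_f$, which joins two values of $f$ when they arise from neighboring databases, and they identify two obstructions in this graph. How much of the structure of optimal mechanisms does one need to know in order to see these obstructions?

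\subsection{Our Results and Directions for Future Work}

We show that it is enough to consider mechanisms with two outputs. With these we reprove the characterization of~\cite[Theorems~4.2 and~4.3]{BN10}, for the same queries and the same range of the privacy parameter $\alpha\in(0,1)$.

\medskip\noindent{\bf Theorem~\ref{thm:cycle} (Informal).} \emph{A cycle in $G_f$ rules out universal optimality for every $\alpha$.}

\medskip\noindent{\bf Theorem~\ref{thm:degree} (Informal).} \emph{A vertex of degree $k\ge3$ in $G_f$ rules out universal optimality for every $\alpha>1/(k-1)$.}

\medskip
The idea is as follows. Let $a$ and $b$ be non-adjacent values with a common neighbor $v$, and let $u_w(y)$ be the probability of output $y$ when the true value is $w$. Privacy gives
\[
\min\{u_a(y),u_b(y)\}\ \ge\ \alpha\,u_v(y).
\]
Summing over $y$ shows that a consumer deciding between $a$ and $b$ errs with probability at least $\alpha/2$. A mechanism built for her attains $\alpha/2$, so a universal mechanism must have equality for every $y$. Equality fails when $v$ is the vertex of a cycle at which $u_v(y)$ is smallest. At a vertex of high degree, equality leaves the neighbors too little total probability.

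The characterization is stated in~\cite{BN10} for Bayesian consumers. Our proof covers risk-averse consumers as well. It also recovers the results of~\cite{BN10} on sums, histograms and bundles of count queries, including their extension to non-oblivious universal mechanisms. We do not settle the question, raised there, of non-oblivious universal mechanisms for general queries.

\subsection{Related Work}

The closest work is that of Brenner and Nissim~\cite{BN10}. For cycles, they determine the unique optimal mechanism for a uniform prior on a shortest cycle, extend it to the whole graph by a labeling algorithm, and invoke Kifer and Lin's characterization of maximally general mechanisms~\cite{KL10}. For trees, they classify the columns of a universal mechanism using priors on three-vertex paths, and then solve for the column weights. Lemma~\ref{lem:tight} replaces all of these steps. We keep their graph and their principle that optimality forces privacy constraints to be tight in a universal mechanism. We also borrow their device of treating all values other than two chosen ones alike, and their reduction for non-oblivious mechanisms.

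ElSalamouny, Chatzikokolakis, and Palamidessi~\cite{ECP13} later identified regions of priors that do share an optimal mechanism. Fernandes, McIver, Palamidessi, and Ding~\cite{FMPD22} studied universal optimality for metric differential privacy through quantitative information flow. Our comparison of proofs, and the theorem numbers we quote, refer to the arXiv version of~\cite{BN10}; we have not checked the proofs in its journal version or in~\cite{FMPD22}.

Bounding the error of a test by the overlap of two distributions is the classical two-point method of Le Cam~\cite{LC73}. For two \emph{adjacent} values the best mechanism is randomized response~\cite{W65,KOV16}, and such a consumer already appears in~\cite{BN10}. Optimal two-output mechanisms on graphs are studied in~\cite{DMS21}. Zhang~\cite{Z26} quantifies the cost of universality when every two values are adjacent, using two-point priors among others. Thus Lemma~\ref{lem:tight}(i) and Claim~\ref{clm:triangle} are essentially known. The step we have not seen elsewhere is the use of pairs at distance two, in Lemma~\ref{lem:tight}(ii) and Section~\ref{sec:char}. None of the cited results is needed for the proofs below.

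\section{Preliminaries}

\subsection{Differential Privacy and Oblivious Mechanisms}

Fix $\alpha\in(0,1)$ and a query $f:\D^n\to\R_f$ onto a discrete, possibly infinite, set $\R_f$. Two databases are \emph{neighboring} if they differ in one record. A mechanism $M$ is \emph{$\alpha$-differentially private}, or simply \emph{private}, if $\Pr[M(D)\in S]\ge\alpha\Pr[M(D')\in S]$ for all neighboring $D,D'$ and all measurable sets $S$ of outputs. It is \emph{oblivious} if the distribution of $M(D)$ depends only on $f(D)$. In that case we write $M(v)$ for its output when $f(D)=v$. As in~\cite{BN10}, mechanisms are oblivious unless stated otherwise.

\begin{definition}[Privacy Constraint Graph~\cite{BN10}]
The graph $G_f$ has vertex set $\R_f$. Distinct values $v,w$ are adjacent if $v=f(D)$ and $w=f(D')$ for some neighboring $D,D'$. Its maximum degree, possibly infinite, is $\Delta(G_f)$.
\end{definition}

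For a mechanism $U$ with finite range, put $u_v(y)=\Pr[U(v)=y]$. Then $\sum_y u_v(y)=1$, and $U$ is private exactly when
\begin{equation}\label{eq:dp}
u_w(y)\ \ge\ \alpha\,u_v(y)\qquad\text{for all adjacent $v,w$ and all $y$.}
\end{equation}
The graph $G_f$ is connected, since records can be changed one at a time. So after discarding the outputs that never occur, a private $U$ has $u_v(y)>0$ for all $v$ and $y$.

\subsection{Utility Models}

We need only the binary loss $\ell_{bin}$, which charges $1$ for a wrong answer and $0$ for the right one. A \emph{Bayesian} consumer~\cite{GRS09} has a prior $p$ on $\R_f$, and her loss from a mechanism $X$ is $\sum_v p_v\Pr[X(v)\ne v]$. A \emph{risk-averse} consumer~\cite{GS10} has a set $S\subseteq\R_f$ of possible values, and her loss is $\sup_{v\in S}\Pr[X(v)\ne v]$. A private mechanism is \emph{optimal} for a consumer if no private mechanism gives her a smaller loss.

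For distinct $a,b\in\R_f$, the \emph{two-point consumer} $\{a,b\}$ has the uniform prior on $\{a,b\}$ in the Bayesian model, and has $S=\{a,b\}$ in the risk-averse model. From here on, fix either model.

\subsection{Remapping and Universal Mechanisms}

A \emph{remapping} is a randomized function $T$ of a mechanism's output. If $U$ is private, so is $T\circ U$.

\begin{definition}[Universal Optimality]
A private mechanism $U$, with any measurable range, \emph{serves} a consumer if $T\circ U$ is optimal for her for some remapping $T$. It is \emph{universally optimal} for a class of consumers if it serves each of them.
\end{definition}

Each of our arguments involves finitely many consumers, which lets us avoid infinite ranges.

\begin{observation}\label{obs:finite}
If a private mechanism serves finitely many given two-point consumers, then so does a private mechanism with finite range.
\end{observation}

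\begin{proof}
We may assume that the remapping of consumer $\{a,b\}$ always answers $a$ or $b$, since changing any other answer to $a$ cannot increase her loss. Run the mechanism once, apply all the remappings to its output, and publish the list of answers. This is a private mechanism with finite range, and each consumer can read off her own entry.
\end{proof}

\section{Impossibility of Universal Optimality for Extensions of Count Queries}

We first determine what it takes to serve one two-point consumer. We then treat triangles in $G_f$, which account for sums, histograms and bundles.

\subsection{The Basic Lemma}

\begin{lemma}\label{lem:tight}
Let $U$ be a private mechanism with finite range that serves $\{a,b\}$, and let $y$ be any output.
\begin{enumerate}
\item[(i)] If $a,b$ are adjacent, then $\min\{u_a(y),u_b(y)\}=\alpha\max\{u_a(y),u_b(y)\}$.
\item[(ii)] If $a,b$ are non-adjacent and have a common neighbor $v$, then $\min\{u_a(y),u_b(y)\}=\alpha\,u_v(y)$.
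\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=\alpha/(1+\alpha)$ in case (i) and $\varepsilon=\alpha/2$ in case (ii). In both cases $\alpha/2\le\varepsilon\le1/2$. Consider the mechanism $X$ with the following output probabilities:
\[
\begin{array}{c|cc}
\text{true value}&\text{output }a&\text{output }b\\ \hline
a&1-\varepsilon&\varepsilon\\
b&\varepsilon&1-\varepsilon\\
\text{any other}&1/2&1/2
\end{array}
\]
This mechanism is private. The last row satisfies~\eqref{eq:dp} with each of the first two, because $\frac{1/2}{1-\varepsilon}\ge\frac{\varepsilon}{1/2}\ge\alpha$. The first two rows need to be compared only in case (i), where $\frac{\varepsilon}{1-\varepsilon}=\alpha$.

The consumer's loss from $X$ is $\varepsilon$, so her loss from some $T\circ U$ is at most $\varepsilon$. In either model, her error probabilities on $a$ and on $b$ therefore add up to at most $2\varepsilon$. On seeing $y$ she answers $a$ with some probability $t(y)$. That answer is wrong on $b$, and every other answer is wrong on $a$. Hence
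\begin{equation}\label{eq:overlap}
2\varepsilon\ \ge\ \sum_y\Bigl[(1-t(y))\,u_a(y)+t(y)\,u_b(y)\Bigr]\ \ge\ \sum_y\min\{u_a(y),u_b(y)\}.
\end{equation}
On the other hand,~\eqref{eq:dp} bounds each term of the last sum from below:
\begin{equation}\label{eq:pointwise}
\min\{u_a(y),u_b(y)\}\ \ge\
\begin{cases}
\frac{\alpha}{1+\alpha}\bigl(u_a(y)+u_b(y)\bigr)&\text{in case (i),}\\[2pt]
\alpha\,u_v(y)&\text{in case (ii).}
\end{cases}
\end{equation}
(The first line is a rearrangement of $\min\ge\alpha\max$.) In both cases the right-hand side sums over $y$ to exactly $2\varepsilon$. By~\eqref{eq:overlap}, equality must hold in~\eqref{eq:pointwise} for every $y$.
\end{proof}

\subsection{The Basic Case: Triangles}

\begin{claim}\label{clm:triangle}
No private mechanism serves all three pairs of vertices of a triangle in $G_f$.
\end{claim}

\begin{proof}
Suppose $U$ does. By Observation~\ref{obs:finite} we may take its range to be finite. Fix an output $y$, and name the vertices so that $0<u_a(y)\le u_b(y)\le u_c(y)$. Lemma~\ref{lem:tight}(i), applied to $\{a,c\}$ and $\{b,c\}$, gives $u_a(y)=\alpha u_c(y)=u_b(y)$. Applied to $\{a,b\}$, it gives $u_a(y)=\alpha u_b(y)$. This is impossible since $\alpha<1$.
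\end{proof}

\subsection{Sums, Histograms and Bundles of Count Queries}

The next theorem recovers~\cite[Theorems~3.4--3.6]{BN10}. It is not used in Section~\ref{sec:char}. As in~\cite{BN10}, a non-oblivious mechanism serves a consumer if some remapping of it is an optimal oblivious mechanism for her.

\begin{theorem}
Suppose $f$ takes three distinct values on three pairwise neighboring databases. Then in neither utility model is there a universally optimal mechanism for $f$, even a non-oblivious one. This applies, for every $n\ge1$, to:
\begin{enumerate}
\item sums of records from $\{0,\ldots,m\}$ with $m\ge2$;
\item histograms with at least three non-empty categories;
\item bundles of count queries that include two non-constant predicates which are neither equal nor complementary.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the databases be $D_0,D_1,D_2$, and suppose $M$ is universally optimal. Define an oblivious mechanism by $U(f(D_i))=M(D_i)$ for $i=0,1,2$, and $U(v)=M(D_0)$ for all other $v$. It is private because the $D_i$ are pairwise neighboring. If $T\circ M$ is oblivious, then $T\circ U$ agrees with it on the three values $f(D_i)$. So $U$ serves all three pairs of these values, contradicting Claim~\ref{clm:triangle}.

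For the listed queries, fix all records but one. Let the remaining record range over $0,1,2$, over three categories, or over three truth patterns of the two predicates, respectively. Three patterns exist because two non-constant predicates with only two joint patterns are equal or complementary.
\end{proof}

A bundle of non-constant predicates that fails the third condition carries the same information as a single count query.

\section{The Characterization in Both Utility Models}\label{sec:char}

We now return to oblivious mechanisms and arbitrary queries.

\paragraph{Outline of this Section.}
We prove the following two theorems. In both, a triangle is handled by Claim~\ref{clm:triangle}. When there is no triangle, any two neighbors of a vertex are non-adjacent, so Lemma~\ref{lem:tight}(ii) applies to them.

\begin{theorem}\label{thm:cycle}
Let $\alpha\in(0,1)$ and suppose $G_f$ contains a cycle. Then no $\alpha$-differentially private mechanism is universally optimal for the Bayesian consumers with loss $\ell_{bin}$, or for the risk-averse ones. This remains true if only two-point consumers are to be served.
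\end{theorem}

\begin{theorem}\label{thm:degree}
The same conclusion holds whenever $\alpha\,(\Delta(G_f)-1)>1$.
\end{theorem}

In particular, if $\alpha>1/2$ and $f$ has a universally optimal mechanism, then the connected graph $G_f$ is acyclic and has maximum degree at most two. It is therefore a path, like the graph of a count query.

\subsection{Impossibility When $G_f$ Has a Cycle}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
By Claim~\ref{clm:triangle} we may assume that $G_f$ has no triangle. Suppose a private $U$ serves every pair of vertices of a cycle $C$. By Observation~\ref{obs:finite}, take its range to be finite. Fix an output $y$, let $v$ minimize $u_v(y)$ over $C$, and let $a,b$ be the two neighbors of $v$ on $C$. By Lemma~\ref{lem:tight}(ii),
\[
0\ <\ u_v(y)\ \le\ \min\{u_a(y),u_b(y)\}\ =\ \alpha\,u_v(y),
\]
which contradicts $\alpha<1$.
\end{proof}

\subsection{Impossibility When $G_f$ Has a Vertex of High Degree}

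\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Again assume that $G_f$ has no triangle. Choose a vertex $v$ and a finite set $N$ of $k$ of its neighbors with $\alpha(k-1)>1$. Suppose a private $U$ serves every pair in $N$, and take its range to be finite. Fix an output $y$. By Lemma~\ref{lem:tight}(ii), at most one $w\in N$ has $u_w(y)\ne\alpha u_v(y)$. By~\eqref{eq:dp}, every $w\in N$ has $u_w(y)\le u_v(y)/\alpha$. Hence
\[
\sum_{w\in N}u_w(y)\ \le\ \Bigl((k-1)\alpha+\frac1\alpha\Bigr)u_v(y).
\]
Summing over $y$ gives $k\le(k-1)\alpha+1/\alpha$, that is, $(k-1)(1-\alpha)\le(1-\alpha)/\alpha$. So $\alpha(k-1)\le1$, a contradiction.
\end{proof}

\end{document}
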